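# THE EXPONENTIAL GROWTH RATE OF THE WORST CASE OF THE GREATEST IMPROVEMENT RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The greatest improvement rule moves the simplex algorithm to the best adjacent vertex. We consider nondegenerate problems whose bounded feasible region is defined by $m$ equations in $n$ nonnegative variables. As $m$ and $n-m$ both tend to infinity, the largest possible number of iterations is shown to be $U^{1-o(1)}$, where $U$ is the largest possible number of vertices. The worst case is $(3\sqrt3/2)^{m+o(m)}$ when $n=2m$, and $((1+\sqrt5)/2)^{n+o(n)}$ when only $n$ is prescribed. For fixed $m\ge15$, its order lies between $n^{m-14}$ and $n^{m-1}$.

## INTRODUCTION

An obvious way to economize on simplex iterations is to examine every adjacent vertex and move to the best one. The resulting path has no shortcuts, and it does not depend on the scaling of the variables. One may therefore hope that it stays far below the trivial bound, the number of vertices of the feasible region.

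Klee [9] closed his note of 1964 by comparing five extremal lengths for $d$-polytopes with $n$ facets. The last three are the maximum lengths of a greatest improvement path ($L_3$), of an arbitrary improving path ($L_4$), and of an arbitrary simple path ($L_5$). By McMullen's upper bound theorem [11],

$$L_3\le L_4\le L_5<U(d,n)=\binom{m+\lfloor d/2\rfloor}{m}+\binom{m+\lceil d/2\rceil-1}{m},\qquad m=n-d, \tag{1}$$

where $U(d,n)$ is the maximum number of vertices, attained by the polars of cyclic polytopes. Klee singled out $L_3$ for its bearing on linear programming, and tentatively conjectured that $L_3=2m-1$ for $d\ge4$. Jeroslow [7] showed that $L_3$ can be exponential, and that it has order $n^{\lfloor d/2\rfloor}$ for fixed $d$. To our knowledge its rate of exponential growth has not been determined. For $n=2d$, even the cubes of Klee and Minty [10] give only $2^d-1$ as a lower bound for the larger number $L_4$, while $U$ is about $2.598^d$.

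We prove that $\log L_3$ is asymptotic to $\log U$ whenever $d$ and $m$ both tend to infinity, at whatever relative speed. On this scale, choosing the best neighbor gains nothing in the worst case, and Klee's last three lengths agree.

The main construction starts from many copies of an arbitrary rational simple polytope, which need not have any long improving path. After comparatively few variables and constraints are added, the algorithm treats the copies as the digits of a counter, and their vertices as the values of those digits.

## I. GREEDY PATHS AND GUARDS

Objective functions will be maximized, and logarithms are to the base 2.

A *system* consists of a $d$-polytope in $\mathbb R^d$, a list of $d+m$ linear inequalities defining it, and an affine objective $\varphi$. We call $m$ its *excess*. A vertex is *regular* if exactly $d$ listed inequalities are tight there. Each edge at a regular vertex is obtained by releasing one of these inequalities and keeping the others tight.

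The *gain* of an edge from $v$ to $v'$ is $\varphi(v')-\varphi(v)$. A path is *greedy* if each step has positive gain, and no edge at the same vertex has greater gain. A system *forces $L$ steps* if it has a vertex from which every greedy path of length less than $L$ ends at a regular, nonoptimal vertex.

Let $G(d,n)$ be the maximum length of a greedy path in a simple $d$-polytope with exactly $n$ facets, for objectives taking distinct values at the vertices. No ties occur on such a path, and $G\le L_3$.

**LEMMA 1.** *Let $d\ge2$. If a system of dimension at most $d$ and excess at most $m$ forces $L$ steps, then $G(d,d+m)\ge L$.*

Proof. To raise the dimension without changing the excess, replace the inequalities $f_j\ge0$ by $f_j\ge t$, add $t\ge0$, and use the objective $\varphi-Kt$. Regular vertices remain regular, and for large $K$ the new edge at each of them has negative gain.

Next perturb the constant terms to make all vertices regular, and perturb the objective to separate the vertices. The old regular vertices persist, and the gains at them vary continuously. Thus the first $L$ steps of the new greedy path correspond to an old greedy path.

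Delete any redundant inequalities. If more facets are needed, cut off the optimal vertex by a generic hyperplane very close to it, and repeat. This does not reduce the number of greedy steps. ∎

Our constructions begin with a system $Y$ and finitely many affine forms $g$, called *guards*. We write the guards as inequalities $g\ge0$, but we actually impose $g\ge-\delta$, where $\delta>0$ is chosen last. Suppose that all guards are nonnegative at a regular vertex $v$ of $Y$. Then $v$ remains regular, and its edges are initial segments of its edges in $Y$. An edge survives intact if all guards are nonnegative at its other end.

An edge at $v$ is called *blocked* if some guard vanishes at $v$ and decreases along it. Its gain is then $O(\delta)$. Hence, for small $\delta$, **a greedy path never takes a blocked edge when an intact improving edge is available.**

Both of our new constructions run the following counter. There are $k$ digits, each with values $0,\dots,N$. In a nonfinal state, let $i$ be the least index of a digit smaller than $N$. The successor state is obtained by increasing digit $i$ by one and, if $i>1$, setting digit $i-1$ to zero. The initial state has digit $k$ equal to zero and all other digits equal to $N$. The number $T_k$ of transitions satisfies $T_k=N(1+T_{k-1})$, with $T_0=0$. Thus $T_k\ge N^k$.

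## II. A COUNTER WHOSE DIGITS ARE POLYTOPES

**THEOREM 1.** *There is an absolute constant $C$ with the following property. Let $Q$ be a simple $d_0$-polytope with $d_0+m_0$ facets and vertices $q_0,\dots,q_N$, where $N\ge1$. Let $\ell$ be an affine form whose values $\ell_j=\ell(q_j)$ are integers satisfying*

$$0=\ell_0<\ell_1<\dots<\ell_N<2^\rho$$

*for an integer $\rho$. For $k\ge2$, put $\nu=k+N+\rho\log k$. Then some system of dimension at most $kd_0+C\nu$ and excess at most $km_0+C\nu$ forces $N^k$ steps.*

Proof. The digits are points $x_1,\dots,x_k$ of $Q$, with $q_j$ representing the value $j$. A *state* $x$ is a vertex of $Q^k$. For a nonfinal state, $i$ will denote the digit to be increased, $q_j$ its new value, and $x^+$ the successor. Put $\Lambda=\ell_N$.

The path will alternate between two tasks. First it computes $i$ and $j$ while the digits are held fixed. Then it moves the digits while the result of the computation is held fixed.

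*Checksums.* For each binary position, divide $\{1,\dots,k\}$ into four sets according to parity and to the bit in that position. Let $\mathcal S$ be the resulting family of $O(\log k)$ sets. If $l\notin\{i-1,i\}$, then some $S\in\mathcal S$ contains $l$ and neither of $i-1,i$. Indeed, just one of these two numbers has the parity of $l$, and it differs from $l$ in some position. Put

$$\sigma_S=\sum_{l\in S}\ell(x_l),\qquad \kappa=\rho+\lceil\log k\rceil,$$

so that $0\le\sigma_S<2^\kappa$.

*Gates.* A *gate* is a variable $b\in[0,1]$ together with an affine form $\alpha_b$ in the digits and the earlier gates. Its *value* at a state is defined recursively as the point of $[0,1]$ nearest to $\alpha_b$. We write $b=[\beta]$ to mean that $\alpha_b=4\beta-2$. When $\beta$ is an integer, this gate has value 1 if $\beta\ge1$ and value 0 otherwise. That value is unaffected by small errors in $\alpha_b$.

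Introduce the following gates in order, for $1\le l\le k$, $1\le a\le N$ and $S\in\mathcal S$. We use the conventions $p_0=s_{k+1}=c_{N+1}=0$.

$$
\begin{aligned}
&p_l=\Big[\sum_{l'\le l}(\Lambda-\ell(x_{l'}))\Big],\qquad s_l=[p_l-p_{l-1}],\\
&w_l,\ \text{ with }\ \alpha_{w_l}=\ell(x_l)/\Lambda+s_l-1,\\
&c_a=\Big[\Lambda\sum_l w_l-\ell_{a-1}+1\Big],\qquad t_a=[c_a-c_{a+1}],\\
&o_S=\Big[\sum_{l\in S}(s_l+s_{l+1})\Big].
\end{aligned}
$$

At a nonfinal state, $s_i=1$ and the other $s_l$ vanish. Hence $\Lambda\sum w_l=\ell_{j-1}$, so $t_j=1$ and the other $t_a$ vanish. Also $o_S=1$ if $S$ meets $\{i-1,i\}$, and $o_S=0$ otherwise. Call the gates $s_l,t_a,o_S$ the *controls*. Give each control $b$ a *twin*, a further gate $b'$ with $\alpha_{b'}=\alpha_b$.

Finally introduce the *trackers*

$$h_{S,p}=\Big[\sigma_S-\sum_{p'>p}2^{p'}h_{S,p'}-2^p+1\Big]\qquad(p=\kappa-1,\dots,0),$$

and put $h_S=\sum_p2^ph_{S,p}$. At every state their values are the binary digits of $\sigma_S$, so that $h_S=\sigma_S$. There are $O(\nu)$ gates in all.

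*The polytope $Z$.* Choose affine forms $f_a$, with values in $[0,1]$ on $Q$, such that $f_a$ vanishes on $Q$ exactly at $q_a$. Fix $\varepsilon\in(0,1)$ with $\varepsilon\Lambda+\varepsilon^2k<1/4$. Introduce variables $e_b$, $u$, $y_l$ subject to

$$e_b\ge b-\alpha_b,\qquad e_b\ge\alpha_b-b, \tag{2}$$

$$u\ge\sum_l f_a(x_l)-2k(1-t_a)\qquad(1\le a\le N), \tag{3}$$

$$y_l\le\ell(x_l), \tag{4}$$

$$y_l\le\sum_a\ell_at_a-\tfrac12+(\Lambda+1)(1-s_l)-\varepsilon\ell(x_{l-1})-\varepsilon^2u. \tag{5}$$

The term involving $x_{l-1}$ is omitted when $l=1$. We call (5) the *cap* of digit $l$.

Confine $e_b,u,y_l$ to $[-K,K]$. Since $\varepsilon<1$, we can take $K$ so large that the right sides of (2)–(5) always lie strictly between $-K$ and $K$. This defines a polytope $Z$, cut from a product of $Q^k$ and intervals.

Perturb the constants in (2)–(5) slightly, one at a time, so that each hyperplane avoids the vertices of the polytope defined by its predecessors. Then every vertex of $Z$ is regular. The inequalities of the product are left unperturbed.

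List the forms $y_k,\dots,y_1$, then the forms $-e_b$ in the order of the gates, and then $-u$. Call them $\psi_0,\psi_1,\dots$, and put $\varphi=\sum_r\theta^r\psi_r$. Choose $\theta>0$ so small that $\varphi$ orders the vertices of $Z$ lexicographically by this list. Maximizing $\varphi$ on a face then amounts to maximizing the $\psi_r$ in succession.

*Two families of faces.* For a state $x$, let $E(x)$ be the face of $Z$ on which the digits and trackers have their values at $x$. For nonfinal $x$, let $F(x)$ be the face on which the following have their values at $x$:

- the controls and their twins;
- the digits other than $i-1$ and $i$;
- the trackers of those $S$ for which $o_S=0$.

These are faces because each specified coordinate is fixed at a vertex of its own factor. We claim, for nonfinal $x$:

(A) *The optimum of $E(x)$ lies in $F(x)$, and no cap is tight there.*

(B) *The optimum of $F(x)$ lies in $E(x^+)$. There the cap of digit $i$ is the only tight cap, and the only tight inequality involving $y_i$.*

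To prove (A), first omit the caps. Successive optimization gives $y_l=\ell(x_l)$, then gives each gate its value at $x$, and finally gives $u=\sum_lf_j(x_l)\in[0,k]$. At this point the right side of cap $i$ exceeds $\ell_j-3/4>\ell(x_i)$, and the right sides of the other caps exceed $\Lambda$. The omitted inequalities therefore hold strictly, and (A) follows.

To prove (B), omit (4) for $l=i$ and omit the caps for $l\ne i$. Maximizing $y_l$ for $l>i$ restricts no other variable. Maximizing $y_i$ forces $u=\sum_lf_j(x_l)$ and minimizes

$$\varepsilon\ell(x_{i-1})+\varepsilon^2f_j(x_{i-1})+\varepsilon^2f_j(x_i),$$

where the first two terms are absent if $i=1$. Since $\ell\ge1$ at all vertices other than $q_0$, the unique minimizer is $x_{i-1}=q_0$, $x_i=q_j$. Thus the digits form the state $x^+$.

The remaining $y_l$ now become $\ell(x_l)$. Each tracker depends only on the digits and on earlier trackers of the same set, so the free trackers take their values at $x^+$. The fixed trackers already have those values, since their checksums have not changed. Finally, $y_i\le\ell_j-1/2<\ell(x_i)$, and the right sides of the omitted caps exceed $\Lambda$. This proves (B).

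Both arguments remain valid after a sufficiently small perturbation of (2)–(5). In (2), the perturbation merely shifts $\alpha_b$ and $e_b$ by small constants, so gates of the form $[\beta]$ keep their exact values. The minimizing digits are unchanged, and the strict inequalities persist.

*The clock.* Add a variable $z\in[0,1]$, add $\zeta(1-z)$ to the right side of every cap, and use the objective $\varphi+\zeta^2z$. Call this system $Y$.

For small $\zeta>0$, all vertices of $Y$ are regular and $Y$ is combinatorially a prism over $Z$. The edges of its two bases are parallel to the corresponding edges of $Z$. The improving ones have gain at least some $\gamma>0$ independent of $\zeta$. The remaining edges, called *rungs*, have gain $O(\zeta)$.

From now on regard $E(x)$ as lying in the base $z=0$, and $F(x)$ as lying in the base $z=1$. By (A), the rung from the optimum of $E(x)$ ends in $F(x)$ and has gain $\zeta^2$. By (B), the rung from the optimum of $F(x)$ changes only $z$ and $y_i$. It ends in $E(x^+)$ and has gain $\theta^{k-i}\zeta-\zeta^2$. Fix $\zeta$ so that these gains are positive and all rungs have gain less than $\gamma$.

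*The guards.* For each $S\in\mathcal S$ and each control $b$, introduce the pairs of guards

$$|\sigma_S-h_S|\le2^\kappa z,\qquad |\sigma_S-h_S|\le2^\kappa o_S,\qquad |b-b'|\le1-z. \tag{6}$$

They hold throughout every $E(x)$ and every $F(x)$. Hence the edges within these faces, and the two kinds of rung just described, survive intact.

Consider an edge of a base which leaves one of these faces. It releases just one inequality. Therefore exactly one of the fixed factors moves, and it moves along an edge of that factor. We check that the edge is blocked.

In $E(x)$, the moving factor is a digit or a tracker. Since $\ell$ is nonconstant on each edge of $Q$, some $\sigma_S-h_S$ changes, and the first pair in (6) blocks the edge.

In $F(x)$, a moving control or twin is blocked by the third pair. Any other fixed factor is a digit in, or a tracker of, some set $S$ with $o_S=0$. All other terms of $\sigma_S-h_S$ stay fixed, so the second pair blocks the edge.

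For small $\delta$, a greedy path in one of these faces consequently stays there until it reaches the optimum of the face, and then takes the rung. Starting from the initial state $x$, it passes through

$$E(x),\ F(x),\ E(x^+),\ F(x^+),\ \dots$$

and so makes at least $N^k$ steps. Only $O(\nu)$ variables and inequalities have been added to those of $Q^k$. ∎

**THEOREM 2.** *There is an absolute constant $C'$ such that, for all $n>d\ge2$,*

$$G(d,n)\ \ge\ U(d,n)\,2^{-C'n\log\log n/\log n}.$$

Proof. Since $G\ge1$, we may suppose that $n$ is large. Put $k=\lceil2n/\log n\rceil$.

Let $Q$ be the polar of a cyclic polytope, with $n_0\le n/k\le\frac12\log n$ facets. Using the points $1,\dots,n_0$ on the moment curve, we may define $Q$ by integer inequalities with $n_0^{O(1)}$ bits. It has at most $2^{n_0}\le\sqrt n$ vertices. By Cramer's rule, clearing all their denominators gives integer vertices with $\sqrt n\,(\log n)^{O(1)}$ bits. A form whose coefficients are successive powers of a suitable integer separates these vertices.

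Thus Theorem 1 applies with $\rho\le\sqrt n\,(\log n)^{O(1)}$. It follows that $C\nu\le ck$ for an absolute integer $c$.

Write $m=n-d$, and set

$$a_1=\big\lceil\lfloor d/2\rfloor/k\big\rceil,\qquad m_1=\lceil m/k\rceil,\qquad r=a_1+m_1=O(\log n).$$

Formula (1) and the usual entropy bounds for binomial coefficients give

$$U(d,n)\le2\binom{kr}{km_1}\le2\left((r+1)\binom r{m_1}\right)^k. \tag{7}$$

Put $a_0=a_1-c-1$ and $m_0=m_1-c-1$. If either is less than 1, then $\binom r{m_1}\le r^{c+1}$, and the theorem follows from (7) and $G\ge1$.

Otherwise take $Q$ of dimension $2a_0$ with $2a_0+m_0\le n/k$ facets. We have $2ka_0+ck\le d$ and $km_0+ck\le m$. By (1), $N\ge\binom{a_0+m_0}{m_0}$. Theorem 1 and Lemma 1 now give

$$G(d,n)\ge\binom{a_0+m_0}{m_0}^k\ge\left(r^{-2c-2}\binom r{m_1}\right)^k.$$

Comparison with (7) shows that $U/G\le2^{O(k\log r)}$, as required. ∎

## III. FEW EQUATIONS OR FEW DIMENSIONS

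Theorem 2 says little when $m$ or $d$ is very small compared with $n$. For small $m$ we use simplices as digits, and we make all the digits share a bounded number of additional constraints.

**THEOREM 3.** *If $m\ge15$ and $d\ge125m$, then*

$$\left\lfloor\frac d{25m}\right\rfloor^{m-14}\le G(d,d+m)\le\frac2m\binom{d+m}{m-1}.$$

Proof. Each vertex of a simple polytope misses $m$ facets, and two vertices which miss $m-1$ common facets are adjacent. Nonconsecutive vertices of a greedy path are not adjacent. Each set of $m-1$ facets is therefore missed by at most two vertices of the path. This proves the upper bound.

For the lower bound, put $k=m-14$ and $N=\lfloor d/25m\rfloor\ge5$. Set $\beta_0=R_0=0$ and, for $i\ge1$,

$$\alpha_i=3+1/i,\qquad\beta_i=2-1/i,\qquad R_i=N(R_{i-1}+\alpha_i+22).$$

*The digits.* Each digit is a simplex with $4N+2$ vertices. These are the resting vertices $0,\dots,N$, the vertices $w',w'',w'''$ for $0\le w<N$, and one vertex $*$. An affine form on a simplex may be prescribed freely at the vertices. Digit $i$ contributes to two forms $A$ and $B$. Both contributions vanish at the vertex $0$, and their increments are as follows.

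| Stage | Move | Increment of $A$ | Increment of $B$ |
|---|---|---|---|
| 1 | $w\to w'$ | $\alpha_i$ | $R_{i-1}$ |
| 1 | $N\to *$ | $\beta_i$ | $-R_i-\beta_i$ |
| 2 | $w'\to w''$ | $21$ | $1$ |
| 3 | $w''\to w'''$ | $R_{i-1}$ | $\alpha_i$ |
| 3 | $*\to0$ | $-R_i-\beta_i$ | $\beta_i$ |
| 4 | $w'''\to w+1$ | $1$ | $21$ |

The moves form a cycle, around which the increments sum to zero by the definition of $R_i$.

For each $s$, the moves of stage $s$ join disjoint pairs of vertices. Label the vertices of each digit by integers in $[0,4N+1]$, giving equal labels exactly to the members of such a pair. Let $\sigma_s$ be the affine form giving the sum of the $k$ labels. Then $0\le\sigma_s\le H$, where $H=k(4N+1)$. Let $r_1,r_2,r_3,f$ be the affine forms counting the digits at vertices of types $w',w'',w''',*$ respectively.

*The register.* This is one more simplex, with vertices $(s,h)$ for $1\le s\le4$ and integers $0\le h\le H$. Regard $h$ as an affine form, and let $z_s$ be the form indicating stage $s$. In stages $1,2,3,4$, the register contributes to $(A,B)$ the pairs

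$$(0.1,\,10),\qquad(0.2,\,10),\qquad(0,\,10.1),\qquad(0,\,10.2).$$

To the product of these $k+1$ simplices adjoin a variable $y$, with $y\le A$, $y\le B$ and a remote lower bound. The objective is $y$. The eleven guards are

$$|\sigma_s-h|\le H(1-z_s)\qquad(1\le s\le4), \tag{8}$$

$$\text{(a) } z_2\le r_1+r_2,\qquad\text{(b) } z_4\le1-r_1-r_2,\qquad\text{(c) } f\le r_1+r_2+r_3.$$

The dimension is $5H+4\le d$, and the excess is $(k+1)+2+11=m$.

*The path.* Put $D=B-A$. Over a vertex of the product with $D\ne0$, the point with $y=\min(A,B)$ is a regular vertex. Apart from the edge lowering $y$, each of its edges follows an edge of the product, stopping early if $D$ reaches zero.

When the register is at $(s,\sigma_s)$, the guards (8) block all digit moves except those of stage $s$ and their reverses. Among the register moves to another stage $s'$, only the move to $(s',\sigma_{s'})$ can survive intact. The others have the same full gain but are cut short by (8), provided $\delta<1$.

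Suppose that the digits rest in a nonfinal state and the register is at $(1,\sigma_1)$. Then $D=9.9$. Let $i$ be the least index of a digit smaller than $N$. The greedy path proceeds as follows, with all guards holding throughout.

1. Guard (c) blocks the moves $N\to *$, and register moves gain at most $0.1$. The move $w\to w'$ in digit $l$ gains $\alpha_l$, so digit $i$ makes this move. Now $D=9.9-\alpha_i+R_{i-1}$, and (b) blocks further moves of this kind.

2. The move $N\to *$ in a digit $l<i$ keeps $D$ positive and gains $\beta_l\in[1,2)$. In a digit $l>i$, it stops after a fraction less than $(R_{i-1}+7)/R_{i+1}<N^{-2}$ of its length, and so gains less than $0.08$. Thus digit $i-1$ moves to $*$ if $i>1$, after which (c) blocks any other such move.

3. The register moves to stage 2, gaining $0.1$. Now $D=9.8-\alpha_i-2\beta_{i-1}\in(1.8,6.8)$.

4. Digit $i$ begins the move $w'\to w''$ and reaches a regular vertex with $D=0$. Completing the move gains more than $0.66$, and retracing it loses. Every other edge there combines at most one full move of another kind with a multiple of the current move, so as to keep $A=B$. If the other move belongs to a digit, it changes $\sigma_2$ and is blocked. If it belongs to the register and has increments $\Delta A,\Delta B$, the gain is at most $|21\Delta B-\Delta A|/20\le0.22$. Hence the current move is completed. Now $D=-10.2-\alpha_i-2\beta_{i-1}$ and $y=B$.

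5. Guard (b) blocks stage 4, and the register moves to stage 3, gaining $0.1$.

6. Digit $i$ moves to $w'''$, gaining $\alpha_i>3$. If $i>1$, digit $i-1$ then moves to $0$, gaining $\beta_{i-1}\ge1$. Reverse moves lose. The form $D$ stays negative and ends at $-9.9$.

7. The register moves to stage 4, gaining $0.1$. Now $D=-9.8$.

8. Digit $i$ begins the move $w'''\to w+1$ and reaches a regular vertex with $D=0$. Completing the move gains $0.51$. As in step 4, register moves gain at most $0.22$. The only other digit moves not blocked by (8) reverse a move of stage 4. In digit $i$ this loses, and in another digit, with $A=B$ maintained, it gains zero. Hence the move is completed. Now $D=10.2$ and $y=A$.

9. Guard (a) blocks stage 2, and the register returns to stage 1, gaining $0.1$.

The digits now rest in the successor state. The system therefore forces $N^k$ steps, and Lemma 1 applies. ∎

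For small $d$, Jeroslow's method [7] already suffices. We include a version of his argument in order to have an explicit uniform estimate.

**LEMMA 2.** *If $d\ge3$ and $m\ge2d$, then $G(d,d+m)\ge\lfloor m/2d\rfloor^{\lfloor(d-1)/2\rfloor}$.*

Proof. Put $N=\lfloor m/2d\rfloor$. Let $P$ be a simple polytope, and let $\varphi$ have range $[0,1]$ on $P$ and separate its vertices. Suppose the greedy path from the minimum has length $L$. Choose $\eta>0$ smaller than every difference between vertex values. For $0\le j\le2N-2$, set

$$T_{2j}=\begin{cases}2j+\varphi&(j\text{ even}),\\2j+1-\varphi&(j\text{ odd}),\end{cases}\qquad T_{2j+1}=T_{2j}+\eta.$$

With $K$ large, adjoin variables $t,v$ and the $4N$ inequalities

$$T_0\le t\le T_{4N-3},\qquad v\le K,\qquad v\ge\sum_{l=1}^j(t-T_l)\quad(0\le j\le4N-4).$$

The result is combinatorially the product of $P$ and a polygon whose lower vertices lie at $t=T_l$.

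Maximize $t$, starting over the minimum of $P$ at the lower vertex $t=T_0$. At $t=T_{2j}$ the next polygon edge gains only $\eta$. The greedy path therefore first crosses $P$, to its maximum for even $j$ and to its minimum for odd $j$, and only then advances to $T_{2j+2}$. It repeats the original path $N$ times.

Adding a small positive multiple of $v$ to the objective, and then perturbing it, restores the hypotheses with length at least $NL$. Start from a segment and repeat $a=\lfloor(d-1)/2\rfloor$ times. The dimension is $2a+1\le d$ and the excess is $1+a(4N-2)\le m$, so Lemma 1 applies. ∎

## IV. THE WORST CASE IN STANDARD FORM

The three estimates combine to give the main result.

**THEOREM 4.** *For every $\varepsilon>0$ there is a number $n_\varepsilon$ such that, whenever $m\ge n_\varepsilon$ and $n-m\ge n_\varepsilon$, some nondegenerate linear programming problem has the following properties:*

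(a) *it has $m$ equality constraints and $n$ nonnegative variables;*

(b) *its feasible region is a simple $(n-m)$-polytope with $n$ facets;*

(c) *its objective separates the vertices;*

(d) *from a suitable initial vertex, the greatest improvement rule makes at least $U(n-m,n)^{1-\varepsilon}$ iterations.*

Proof. The slacks of the facet inequalities embed a simple $d$-polytope with $n$ facets as the feasible region of a nondegenerate problem with $m=n-d$ equations. Greedy paths are preserved. It is thus enough to prove that $\log G\ge(1-\varepsilon)\log U$.

If $d\ge125m$ and $m\ge15$, then (1) and Theorem 3 give

$$\log U\le1+m\log(ed/m),\qquad \log G\ge(m-14)\log(d/50m).$$

If $m\ge4d$ and $d\ge3$, then (1) and Lemma 2 give

$$\log U\le1+\tfrac d2\log(6em/d),\qquad \log G\ge(\tfrac d2-1)\log(m/4d).$$

Hence there is $R=R(\varepsilon)$ such that the assertion holds for large $d$ and $m$ whenever $d/m\notin[1/R,R]$.

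In the remaining range, $\log U\ge\min(m,\lfloor d/2\rfloor)$ is at least a fixed positive multiple of $n$. By Theorem 2, $\log U-\log G=o(n)$, and the assertion follows. ∎

**COROLLARY.** *As $\min(d,n-d)\to\infty$, the logarithms of $L_3(d,n)$, $L_4(d,n)$, $L_5(d,n)$ and $U(d,n)$ are asymptotically equal. Moreover,*

$$\lim_{d\to\infty}L_3(d,2d)^{1/d}=\frac{3\sqrt3}2,\qquad \lim_{n\to\infty}\ \max_d L_3(d,n)^{1/n}=\frac{1+\sqrt5}2.$$

Proof. The first statement follows from (1) and Theorem 4. By Theorem 2, the limits may be computed with $U$ in place of $L_3$. The first is then given by Stirling's formula. The second follows because $\sum_a\binom{n-a}a$ is a Fibonacci number and has at most $n+1$ terms. ∎

## V. COMMENTS

The examples of Klee and Minty [10] and of Jeroslow [7] belong to the theory of deformed products developed by Amenta and Ziegler [1]. A product of polygons and segments has at most $2^d$ vertices when $n=2d$, and at most $3^{n/3}$ in general. Such products cannot reach either rate in the corollary. More recently, Disser and Mosis [3] gave one exponential family for several rules, including greatest improvement. Disser, Loho, Maat and Mosis [2] gave a subexponential lower bound for a class of rules containing it. Those results concern the range of rules defeated, rather than the extremal length.

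\* \* \* \* \*

The question of how near $L_4$ comes to $U$ is known as the monotone upper bound problem. An improving path can contain $U$ vertices when $m\le2$ (Gärtner et al. [6]) or $d\le4$ (Pfeifle [12]). Pfeifle and Ziegler [13] showed that this fails for $d=6$, $n=9$. Theorem 2 bounds the discrepancy by a factor $2^{o(n)}$, even for greedy paths. Theorem 3 shows that greedy paths do lose a factor of order at least $n$ when $m$ is fixed, since $U$ then has order $n^m$.

\* \* \* \* \*

Several ingredients are borrowed. Hiding a large improvement behind a short edge is Jeroslow's idea [7], and truncation of the optimal vertex comes from Klee [9]. The clock is a deformed product with a segment [1, 10]. The simulation of Boolean computation by linear programming goes back to Dobkin, Lipton and Reiss [4], and Fearnley and Savani [5] used clocked circuits to control Dantzig's rule. The family $\mathcal S$ is a simple relative of the superimposed codes of Kautz and Singleton [8].

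What makes the present estimates sharp is the use of shared checksums. The rule examines only one edge at a time, so a few guards can hold all the idle digits in place, however many facets those digits have.

\* \* \* \* \*

In Theorem 1, the gain of each unwanted pivot can be made an arbitrarily small fraction of the best gain, by decreasing $\zeta$ and then $\delta$. For any prescribed $\lambda>0$, that system can therefore be made to require $N^k$ steps of every rule which always obtains at least $\lambda$ times the best available improvement.

We have not determined the subexponential factor in Theorem 2, nor the exact exponent for fixed $m$. The results give no information about Klee's first two lengths, which concern shortest paths.
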